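# SLOE Revisited: A Shorter Proof of Consistency in High-Dimensional Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of features is proportional to the sample size, inference with the logistic regression maximum likelihood estimator (MLE) needs a correction that depends on an unknown signal strength. Yadlowsky et al. (2021) proved that the empirical variance of the leave-one-out logits consistently estimates the required quantity. Their proof relies on fine expansions of the leave-one-out and leave-two-out MLEs imported from earlier work. We give a short proof that uses no such expansion. We restrict every fit to a fixed ball, on which the curvature of the likelihood follows from comparing two norms of the design, and finish with a single second-moment calculation. The argument removes two hypotheses from the theorem. It also improves the error bound, relative to the realized variance of the fitted logit, from $n^{-1/4+o(1)}$ to $n^{-1/2}$. A few more lines give the consistency of the fast approximation, SLOE.

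## 1 Introduction

Logistic regression describes an outcome $Y\in\{0,1\}$ in terms of features $X\in\mathbb R^p$ by
$$
P(Y=1\mid X)=g(\beta^\top X),\qquad g(t)=\frac1{1+e^{-t}}. \tag{1}
$$
If $p$ is comparable to the sample size $n$, the MLE $\hat\beta$ is biased and the classical confidence intervals fail. Sur and Candès (2019) and Zhao et al. (2022) showed how to correct them when the signal strength is known. Yadlowsky et al. (2021) rewrote the correction in terms of the *corrupted signal strength* $\eta^2$, the limiting variance of $\hat\beta^\top X$ at a new input. Their main theorem says that a leave-one-out (LOO) estimator of $\eta^2$ is consistent. It justifies their Signal Strength Leave-One-Out Estimator (SLOE), which approximates the LOO estimator from a single fit.

The theorem is not immediate because the LOO logits are dependent, the loss is not strongly convex, and the MLEs may fail to exist. The original proof uses the proximal expansion of Sur et al. (2019) and a quantitative leave-two-out bound extracted from a proof of Sur and Candès (2019). It then conditions on the event that these approximations hold. Conditioning destroys the independence of the held-out point, so a further lemma is needed to control its effect. We know of no other proof of the theorem. Later adaptations of SLOE rely on simulations (Zhao and Candès, 2022; Sterzinger and Kosmidis, 2023) or take the corresponding stability results as a condition (Sterzinger, 2026).

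This paper removes the expansion, the imported leave-two-out bound and the conditioning. We work with fits constrained to a ball. They always exist, they are bounded, and they are exactly independent of the points they omit. All we need to know about them is that deleting one observation moves a fit by $O(n^{-1/2})$. That bound also shows that the constraint is inactive with high probability.

## 2 Preliminaries

This section fixes notation, reviews the earlier ideas we use, and states the two results that we cite.

### 2.1 Logistic Regression in the Proportional Regime

The observations $(X_i,Y_i)_{i=1}^n$ are i.i.d. from (1), with $X_i\sim N(0,\Sigma)$ and $\Sigma$ positive definite. As $n\to\infty$, we assume that $p/n\to\kappa>0$ and $\beta^\top\Sigma\beta\to\gamma^2$. We also assume that $(\kappa,\gamma)$ is in the region where the MLE exists asymptotically (Sur and Candès, 2019, Theorem 1), namely
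$$
\kappa<\min_{t\in\mathbb R}\mathbb E\,(Z-tV)_+^2. \tag{2}
$$
Here $Z$ has the standard normal density $\varphi$, and $V$ is independent of $Z$ with density $2g(\gamma v)\varphi(v)$. Taking $t=0$ shows that $\kappa<1/2$.

For a set $D$ of deleted indices, define
$$
L_D(b)=\sum_{j\notin D}\ell_j(b),\qquad \ell_j(b)=\log\bigl(1+e^{X_j^\top b}\bigr)-Y_jX_j^\top b,
$$
so that
$$
\nabla\ell_j(b)=\bigl(g(X_j^\top b)-Y_j\bigr)X_j,\qquad
\nabla^2L_D(b)=\sum_{j\notin D}g'(X_j^\top b)X_jX_j^\top. \tag{3}
$$
The MLE $\hat\beta$ minimizes $L_\emptyset$, and the LOO MLE $\hat\beta_{-i}$ minimizes $L_{\{i\}}$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf X$ for the $n\times p$ matrix with rows $X_i^\top$.

The target $\eta^2$ is defined by the following limit.

**Fact 1** (Sur and Candès, 2019, Theorems 1 and 2). *In the setting above, let $\Sigma=I_p$. Suppose that the empirical distribution of $(\sqrt n\beta_j)_{j\le p}$ converges weakly, together with its second moment, to a law with finite second moment. Then $\hat\beta$ exists with probability tending to one, and*
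$$
\|\hat\beta\|^2\xrightarrow{P}\eta^2:=\alpha^2\gamma^2+\kappa\sigma_\star^2,
$$
*where $\alpha$ and $\sigma_\star$ are the Sur–Candès constants, which depend only on $(\kappa,\gamma)$.*

The limit is their Theorem 2 with test function $\psi(t,u)=(t+\alpha u)^2$. It concerns only the full-data fit, and it is also the starting point of the original proof. Every statement about fits with deleted observations is proved below.

### 2.2 Stability and Curvature

Two general ideas about cross-validation enter the proof. The first is that strong convexity makes a minimizer insensitive to one observation (Bousquet and Elisseeff, 2002). The second is that the covariance of two centered held-out losses is the expected product of two one-point perturbations (Kumar et al., 2013; see also Bayle et al., 2020). We use this identity in the form found in Zou et al. (2026) and Pintelas (2027). In proportional dimensions, Rahnama Rad et al. (2020) and Zou et al. (2026) obtain LOO error bounds under a curvature assumption, typically ensured by a penalty. Pintelas (2027) and Park and Lee (2026) study the finer question of the variance of LOO prediction error, including for unpenalized fits.

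Without a penalty, curvature must come from the design. Sur et al. (2019, Lemma 4) obtain it by discarding observations with large logits and controlling the smallest singular value of every large row submatrix. We keep the first idea and replace the second with a single lower bound on $\|\mathbf Xh\|_1$, of the type introduced by Kashin (1977). This bound comes from a textbook inequality.

**Fact 2** (Gordon, 1985; Ledoux and Talagrand, 1991, Chapter 3). *Let $G$ be an $n\times p$ matrix of independent standard normals, and let $Z\sim N(0,I_n)$. Let $\nu$ be a norm on $\mathbb R^n$ with $\nu\le\|\cdot\|$. For $t>0$, each of the inequalities*
$$
\min_{\|h\|=1}\nu(Gh)\ge\mathbb E\nu(Z)-\sqrt p-t,\qquad
\max_{\|h\|=1}\nu(Gh)\le\mathbb E\nu(Z)+\sqrt p+t
$$
*holds with probability at least $1-e^{-t^2/2}$.*

These are the Chevet–Gordon bounds on the two expectations, combined with Gaussian concentration for $1$-Lipschitz functions of $G$.

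## 3 A Direct Argument for Consistency

### 3.1 Reparameterization

For an orthogonal matrix $Q$, replace each $X_i$ by $Q\Sigma^{-1/2}X_i$ and each coefficient vector $b$ by $Q\Sigma^{1/2}b$. The features become standard Gaussian, all logits are unchanged, and $\hat\beta^\top\Sigma\hat\beta$ becomes $\|\hat\beta\|^2$ (compare Zhao et al., 2022).

Choose $Q$ so that the new $\beta$ has equal, nonnegative coordinates. Then $\sqrt n\beta_j\to\gamma/\sqrt\kappa$, so Fact 1 applies with a point mass as the limiting law. In the original coordinates,
$$
\hat\beta^\top\Sigma\hat\beta\xrightarrow{P}\eta^2. \tag{4}
$$
Both estimators below are invariant under this change of variables, so the proofs take $\Sigma=I_p$.

### 3.2 The LOO and SLOE Estimators

Let $T_i=X_i^\top\hat\beta_{-i}$ and
$$
\hat\eta^2_{\rm LOO}=\frac1n\sum_{i=1}^nT_i^2-\Bigl(\frac1n\sum_{i=1}^nT_i\Bigr)^2. \tag{5}
$$
An estimator may be given any value when an MLE that it requires does not exist.

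**Theorem 1.** *Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. from (1), with $X_i\sim N(0,\Sigma)$ and $\Sigma$ positive definite. Suppose that $p/n\to\kappa>0$, that $\beta^\top\Sigma\beta\to\gamma^2$, and that (2) holds. Then all $n$ LOO MLEs exist with probability tending to one, and*
$$
\hat\eta^2_{\rm LOO}=\hat\beta^\top\Sigma\hat\beta+O_P(n^{-1/2}). \tag{6}
$$
*In particular, $\hat\eta^2_{\rm LOO}\xrightarrow{P}\eta^2$.*

SLOE avoids refitting by taking one Newton step from $\hat\beta$. Put $H=-\nabla^2L_\emptyset(\hat\beta)$, $U_i=X_i^\top H^{-1}X_i$ and $r_i=Y_i-g(X_i^\top\hat\beta)$. Then $\hat\eta^2_{\rm SLOE}$ is (5) with $T_i$ replaced by
$$
S_i=X_i^\top\hat\beta+\frac{U_i}{1+g'(X_i^\top\hat\beta)U_i}\,r_i.
$$

**Proposition 2.** *In the setting of Theorem 1, $\max_i|S_i-T_i|=O_P\bigl(\sqrt{(\log n)/n}\bigr)$. The same bound holds for $|\hat\eta_{\rm SLOE}-\hat\eta_{\rm LOO}|$, and so $\hat\eta_{\rm SLOE}\xrightarrow{P}\eta$.*

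The proofs are in Appendices A and B.

**Remark.** Theorem 1 contains Theorem 1 of Yadlowsky et al. (2021), which also assumes a bounded condition number for $\Sigma$ and a limiting distribution for the coordinates of $\sqrt n\beta$. Their variance bound gives an error of $n^{-1/4+o(1)}$ in (6). Like them, we give no rate for (4).

## 4 Discussion

**Why No Expansion Is Needed.** The covariance calculation involves the effect of deleting observation $k$ on the held-out logit of observation $i$. Both fits in this comparison omit $i$, so their difference is independent of $X_i$. A bound on its Euclidean norm is therefore enough. Because the constrained fits are bounded, we can integrate out $X_i$ before using any high-probability event. There is then no conditioning to correct for.

**The Role of the Model.** The logistic model is used only through Fact 1. Suppose that the features are Gaussian with $p\le n/2$, and that the observations are i.i.d. with any conditional law for the labels. The same proof gives (6), provided that the MLE exists and $\hat\beta^\top\Sigma\hat\beta$ stays below a constant with probability tending to one.

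## A Proofs

Throughout, $\Sigma=I_p$, $R=\eta+2$ and $\mathcal B=\{b:\|b\|\le R\}$. The constants $c,C>0$ depend only on $R$, and $C$ may change from line to line. We take $n$ large, so that in particular $p\le n/2$.

**Proof of Theorem 1.** We show that the constrained fits are stable, bound a second moment, and then remove the constraint. The passage from LOO fits to leave-two-out fits follows the outline of Yadlowsky et al. (2021). Restricting to a compact set is a standard device in M-estimation.

*Step 1: stability.* For $|D|\le2$, let $b_D$ minimize $L_D$ over $\mathcal B$. Almost surely the remaining features span $\mathbb R^p$, so $\nabla^2L_D$ is positive definite and $b_D$ is unique. It is a function of the observations outside $D$. We write $b_i$ and $b_{ik}$ for $b_{\{i\}}$ and $b_{\{i,k\}}$.

Consider the event
$$
\mathcal E=\Bigl\{\|\mathbf Xh\|\le2\sqrt n\,\|h\|\ \text{ and }\ \|\mathbf Xh\|_1\ge\frac n{20}\|h\|\ \text{ for all }h\in\mathbb R^p\Bigr\}.
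$$
Apply Fact 2 with $t=\sqrt n/25$ to the norms $\|\cdot\|$ and $\|\cdot\|_1/\sqrt n$. Since
$$
1+\sqrt{1/2}+\tfrac1{25}<2\qquad\text{and}\qquad\sqrt{2/\pi}-\sqrt{1/2}-\tfrac1{25}>\tfrac1{20},
$$
we get $P(\mathcal E^c)\le2e^{-n/1250}$. The following deterministic lemma is proved in Appendix B.

**Lemma 3.** *On $\mathcal E$:*

*(a) $\nabla^2L_D(b)\succeq cnI_p$ for all $b\in\mathcal B$ and $|D|\le2$;*

*(b) $\|b_D-b_{D\cup\{k\}}\|\le C/\sqrt n$ for all $|D|\le1$ and $k\notin D$.*

All the fits lie in $\mathcal B$, so for $i\ne k$ part (b) gives
$$
\mathbb E\|b_i-b_{ik}\|^2\le\frac Cn+4R^2P(\mathcal E^c)\le\frac Cn. \tag{7}
$$

*Step 2: a second moment.* Let $f(x,b)$ be either $x^\top b$ or $(x^\top b)^2-\|b\|^2$. For fixed $u,v\in\mathcal B$ and $X\sim N(0,I_p)$,
$$
\mathbb Ef(X,u)=0,\qquad \mathbb E\bigl(f(X,u)-f(X,v)\bigr)^2\le C\|u-v\|^2. \tag{8}
$$
For the first choice this is immediate. For the second, the difference is the centered version of $X^\top(u-v)\cdot X^\top(u+v)$. By Cauchy–Schwarz, this product has second moment at most $3\|u-v\|^2\|u+v\|^2$.

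Put $\xi_i=f(X_i,b_i)$ and $\xi_i^{(k)}=f(X_i,b_{ik})$. Since $X_i$ is independent of $(b_i,b_{ik})$ and $f(\cdot,0)=0$, equations (7) and (8) give
$$
\mathbb E\xi_i^2\le C,\qquad \mathbb E\bigl(\xi_i-\xi_i^{(k)}\bigr)^2\le\frac Cn.
$$
Given all observations other than the $k$-th, $\xi_i^{(k)}$ is fixed, while $\xi_k$ and $\xi_k^{(i)}$ have mean zero. Hence $\mathbb E[\xi_i^{(k)}\xi_k]=\mathbb E[\xi_i^{(k)}\xi_k^{(i)}]=0$. Exchanging $i$ and $k$ gives $\mathbb E[\xi_i\xi_k^{(i)}]=0$. Therefore, by Cauchy–Schwarz,
$$
\mathbb E[\xi_i\xi_k]=\mathbb E\bigl[(\xi_i-\xi_i^{(k)})(\xi_k-\xi_k^{(i)})\bigr]\le\frac Cn\qquad(i\ne k).
$$
Summing over all pairs, including the diagonal, yields $\mathbb E\bigl(\frac1n\sum_i\xi_i\bigr)^2\le C/n$. For the two choices of $f$, Chebyshev's inequality gives
$$
\frac1n\sum_iX_i^\top b_i=O_P(n^{-1/2}),\qquad
\frac1n\sum_i(X_i^\top b_i)^2=\frac1n\sum_i\|b_i\|^2+O_P(n^{-1/2}). \tag{9}
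$$

*Step 3: removing the constraint.* Let $\mathcal G$ be the event that $\mathcal E$ holds, $\hat\beta$ exists and $\|\hat\beta\|\le R-1$. By Fact 1, applied as in Section 3.1, $P(\mathcal G)\to1$.

On $\mathcal G$ we have $b_\emptyset=\hat\beta$, so Lemma 3(b) gives $\max_i\|b_i-\hat\beta\|\le C/\sqrt n<1$. Each $b_i$ thus lies in the interior of $\mathcal B$. A local minimizer of a convex function is global, so every $\hat\beta_{-i}$ exists and equals $b_i$. Moreover,
$$
\max_i\bigl|\|b_i\|^2-\|\hat\beta\|^2\bigr|\le2R\max_i\|b_i-\hat\beta\|\le C/\sqrt n.
$$
Substituting these facts and (9) into (5) proves (6). Consistency follows from (4). ∎

### A.1 Approximation Error of the Newton Step

This subsection is not needed for Theorem 1. As in El Karoui (2018) and Rahnama Rad and Maleki (2020), we compare with a Hessian that is independent of the held-out point.

**Proof of Proposition 2.** Let $B_i=\nabla^2L_{\{i\}}(b_i)$. On $\mathcal G$, define also
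$$
\Delta_i=\hat\beta-b_i,\qquad A_i=\nabla^2L_{\{i\}}(\hat\beta),\qquad \bar A_i=\int_0^1\nabla^2L_{\{i\}}(b_i+t\Delta_i)\,dt.
$$
On $\mathcal G$, Lemma 3 shows that all three matrices dominate $cnI_p$ and that $\|\Delta_i\|\le C/\sqrt n$. Also, every row satisfies $\|X_j\|\le\|\mathbf X\|_{\rm op}\le2\sqrt n$.

Since $\nabla L_{\{i\}}(b_i)=0$ and $\nabla L_{\{i\}}(\hat\beta)=r_iX_i$, we have $\bar A_i\Delta_i=r_iX_i$. This gives the first of the identities
$$
T_i=X_i^\top\hat\beta-r_iX_i^\top\bar A_i^{-1}X_i,\qquad
S_i=X_i^\top\hat\beta-r_iX_i^\top A_i^{-1}X_i. \tag{10}
$$
The second is the Sherman–Morrison formula for $A_i=-H-g'(X_i^\top\hat\beta)X_iX_i^\top$.

Let $M$ be $A_i$ or $\bar A_i$. Because $|g''|\le1$, we can write $M-B_i=\sum_{j\ne i}d_jX_jX_j^\top$ with $|d_j|\le|X_j^\top\Delta_i|$. The identity $B_i^{-1}-M^{-1}=M^{-1}(M-B_i)B_i^{-1}$ and Cauchy–Schwarz give
$$
\begin{aligned}
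\bigl|X_i^\top(B_i^{-1}-M^{-1})X_i\bigr|
&\le\|\mathbf X\Delta_i\|\,\|\mathbf XM^{-1}X_i\|\,\max_{j\ne i}|X_j^\top B_i^{-1}X_i|\\
&\le C\max_{j\ne i}|X_j^\top B_i^{-1}X_i|.
\end{aligned} \tag{11}
$$

The matrix $B_i$ is defined and invertible almost surely, whether or not $\mathcal G$ holds. Given the observations other than the $i$-th, $X_j^\top B_i^{-1}X_i$ is centered normal with standard deviation $\|B_i^{-1}X_j\|$. By a union bound, with probability at least $1-2n^{-5/2}$,
$$
|X_j^\top B_i^{-1}X_i|\le3\sqrt{\log n}\,\|B_i^{-1}X_j\|\qquad\text{for all }i\ne j.
$$
On $\mathcal G$ the right side is at most $C\sqrt{(\log n)/n}$. Since $|r_i|\le1$, equations (10) and (11) prove the bound on $\max_i|S_i-T_i|$.

Finally, the empirical standard deviation is a seminorm bounded by the maximum norm. Hence $|\hat\eta_{\rm SLOE}-\hat\eta_{\rm LOO}|\le\max_i|S_i-T_i|$. ∎

## B Proof of the Lemma

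**Proof of Lemma 3.** (a) Fix $b\in\mathcal B$ and let $J=\{j\notin D:|X_j^\top b|\le200R\}$. Since $\|\mathbf Xb\|^2\le4nR^2$, the number of indices outside $J$ is at most $n/10^4+2$. For large $n$ this is at most $n/80^2$. For a unit vector $h$, apply Cauchy–Schwarz on $J$ and on its complement:
$$
\frac n{20}\le\|\mathbf Xh\|_1\le\sqrt n\,\Bigl(\sum_{j\in J}(X_j^\top h)^2\Bigr)^{1/2}+\frac{\sqrt n}{80}\cdot2\sqrt n.
$$
Thus $\sum_{j\in J}(X_j^\top h)^2\ge n/1600$. The function $g'$ is positive, even and decreasing on $[0,\infty)$. So (3) gives $h^\top\nabla^2L_D(b)h\ge cn$ with $c=g'(200R)/1600$.

(b) Write $u=b_D$, $v=b_{D\cup\{k\}}$ and $F=L_{D\cup\{k\}}$. Over the convex set $\mathcal B$, the point $v$ minimizes $F$ and the point $u$ minimizes $F+\ell_k$. Hence
$$
\nabla F(v)^\top(u-v)\ge0,\qquad \bigl(\nabla F(u)+\nabla\ell_k(u)\bigr)^\top(v-u)\ge0.
$$
Adding these inequalities and using (a) on the segment from $v$ to $u$, we obtain
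$$
cn\|u-v\|^2\le\bigl(\nabla F(u)-\nabla F(v)\bigr)^\top(u-v)\le\nabla\ell_k(u)^\top(v-u)\le\|X_k\|\,\|u-v\|.
$$
Since $\|X_k\|\le\|\mathbf X\|_{\rm op}\le2\sqrt n$, it follows that $\|u-v\|\le2/(c\sqrt n)$. ∎
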